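# How Often Must an Anytime Bandit Algorithm Restart?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Doubling Trick frees a bandit algorithm from its horizon by restarting it, about $\log T$ times in $T$ rounds. We ask whether these restarts are a defect of the trick or a need of every anytime algorithm. Call a round a *reset* if its update lowers the expected reward on some bandit problem: a restart is at most one reset, and a policy gradient step is none. For $K$-armed stochastic bandits we determine, up to universal constants, all attainable pairs of a worst-case regret curve and a number of resets. They obey a Kraft inequality: regret $\sqrt{Kn_j\ell_j}$ at the horizons $n_j=K2^j$ costs $\sum_j e^{-\Theta(\ell_j)}$ resets. Thus $\sqrt{KT}$ regret requires $\Theta(\log T)$ resets when the horizon is unknown, and none when it is known. Without resets the optimal anytime rate is $\sqrt{KT\log\log T}$, which is also the optimal rate among algorithms whose allocation converges. A lazy Doubling Trick attains the whole frontier, together with the exact Lai–Robbins constant.

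**Keywords:** Multi-Armed Bandits; Anytime Algorithms; Doubling Trick; Restarts; Policy Improvement.

## 1. Introduction

In a Multi-Armed Bandit problem, an agent learns which of several actions is best while collecting their rewards. The length of the experiment is seldom known beforehand, so one looks for *anytime* algorithms. The standard recipe is the Doubling Trick, which runs a fixed-horizon algorithm on longer and longer periods and starts afresh each time. Every restart replaces a trained policy by an untrained one. In a clinical trial, this means that a patient who comes just after a restart is predictably treated worse than one who comes just before.

To be precise, a bandit problem $\nu$ consists of $K\ge2$ distributions on $[0,1]$, with means $\mu_a$, best mean $\mu^*$ and gaps $\Delta_a=\mu^*-\mu_a$. An algorithm maps the history $\mathcal H_{t-1}$ of past arms and rewards to a probability vector $p(t)$. It draws $A(t)\sim p(t)$ and receives $Y(t)\sim\nu_{A(t)}$. Any randomized algorithm takes this form once its internal randomness is averaged out. Let $N_a(t)$ count the pulls of arm $a$ up to round $t$, and write $\Delta(v)=\sum_a v_a\Delta_a$ for a vector $v\ge 0$. The regret and the worst-case regret are

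$$R_T=\mathbb E\sum_{t=1}^T\Delta(p(t)),\qquad R_T^*=\sup_\nu R_T .$$

Two benchmarks are classical. Every algorithm has $R_T^*\ge\frac1{20}\sqrt{KT}$ for $T\ge K$ (Auer et al., 2002). On Bernoulli problems, every uniformly efficient algorithm has $\liminf R_T/\log T\ge c(\nu)$ (Lai and Robbins, 1985), where

$$c(\nu)=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{kl}(\mu_a,\mu^*)}$$

and $\mathrm{kl}$ is the binary relative entropy.

Besson and Kaufmann (2018) studied what restart schedules do to such bounds. Geometric doubling, with $\Theta(\log T)$ restarts, keeps $\sqrt T$ bounds but spoils logarithmic ones. Exponential doubling, with $\Theta(\log\log T)$ restarts, keeps logarithmic bounds up to a constant factor. They asked whether the sparser schedule can also keep $\sqrt T$ bounds, and they proposed a heuristic with no restart at all. Both suggestions lead to one question: *how much restarting does an unknown horizon really require?*

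Some anytime minimax algorithms never discard data (Degenne and Perchet, 2016; Zimmert and Seldin, 2021; Garivier et al., 2022). This does not settle the question, because their growing bonuses and shrinking learning rates push the policy back towards exploration, which is a restart spread over time. We therefore measure restarts by their effect on the policy, in a way that applies to every algorithm. We then answer the question up to universal constants, for every regret curve. In particular, the number of restarts of geometric doubling is optimal among all algorithms with $\sqrt{KT}$ regret.

Section 2 defines resets. Section 3 proves the lower bound, and Section 4 builds an optimal algorithm that never resets. Section 5 places it inside a Doubling Trick and obtains the full trade-off. The remaining proofs are in the appendix. Throughout, $n_j=K2^j$ for $j\ge0$, and $C$ denotes a universal constant that may change from line to line.

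## 2. Restarts and Resets

Write $\mathbb E_t$ for the expectation over round $t$, given $\mathcal H_{t-1}$. Let $\mathbb P_0$ and $\mathbb E_0$ refer to the *tied* problem, in which all arms are Bernoulli$(1/2)$.

**Definition 1 (Resets and forgetting).** Given $\mathcal H_{t-1}$, round $t$ is a *reset* if there is a bandit problem under which

$$\mathbb E_t\langle\mu,p(t+1)\rangle<\langle\mu,p(t)\rangle .$$

An algorithm is *reset-free* if this happens after no history. The *forgetting* of an algorithm is

$$F_T=\mathbb E_0\sum_{t<T}\sum_a d_a(t)^+,\qquad d(t)=\mathbb E_0[p(t+1)\mid\mathcal H_{t-1}]-p(t).$$

So $F_T$ is the probability mass that the algorithm moves predictably when all arms are identical. Lemma 2 is proved in Appendix A.1.

**Lemma 2.** $F_T$ is at most the $\mathbb P_0$-expected number of resets among the rounds $t<T$.

Our lower bound is stated for $F_T$ and our upper bounds for the number of resets, so all results hold for both measures. A Doubling Trick applied to reset-free algorithms has at most one reset per restart. A reset-free step followed by mixing with the uniform distribution, with weight $\gamma_t$, adds at most $\gamma_t$ to the forgetting.

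**Related work.** A reset-free rule is a weak, history-dependent version of an *absolutely expedient* learning rule (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). Lemma 2 is essentially the unbiasedness condition of Börgers et al. The classical example is the reward-inaction scheme, which can lock onto a wrong arm (Lamberton et al., 2004). Gadat et al. (2018) obtain $\sqrt T$ regret for two arms by adding a penalty term to it. The SAMBA update of Denisov and Walton (2020) is reset-free. Without knowledge of the gap, its regret bound is $\log T$ times a diverging factor, and these authors leave $O(\log T)$ regret open for policy gradient methods. Monotone learning curves in supervised learning are studied by Bousquet et al. (2022).

In adversarial learning, mirror descent with decreasing steps can fail (Orabona and Pál, 2018), and Fang et al. (2022) repair it by mixing with the initial point. The TS-Prod algorithm of Zimmert and Marinov (2024) has a bias term with a similar role. These results concern particular methods, whereas our lower bound concerns all algorithms.

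## 3. What Anytime Algorithms Can't Do Without Resets

### 3.1 A Kraft Inequality for the Regret

**Theorem 3.** There is a universal constant $C$ with the following property. For any algorithm, let $\ell_j=1+(R^*_{n_j})^2/(Kn_j)$.

(a) For every $J\ge0$,
$$\sum_{j=0}^J e^{-C\ell_j}\le 1+F_{n_J}.$$

(b) If every proportion $N_a(t)/t$ converges $\mathbb P_0$-almost surely, possibly to a random limit, then $\sum_{j\ge0}e^{-C\ell_j}<\infty$.

If $R_T^*=O(\sqrt{KT})$, the $\ell_j$ are bounded, so $F_T=\Omega(\log T)$. If instead $F_T=O((\log T)^{1-\varepsilon})$ for some $\varepsilon\in(0,1]$, then

$$\limsup_{T\to\infty}\frac{R^*_T}{\sqrt{KT\log\log T}}\ge\sqrt{\varepsilon/C}.$$

This covers reset-free algorithms, and exponential doubling applied to any of them.

Part (b) gives the same bound, with $\varepsilon=1$, for every algorithm whose allocation converges. An example is any algorithm that cycles through a set of active arms and never readmits an eliminated one. Allocations under ties have been studied for UCB and Thompson sampling (Kalvit and Zeevi, 2021). By (b), no anytime minimax algorithm has an almost surely convergent allocation.

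### 3.2 Proof of Theorem 3

At each time scale, a slightly better arm would force the policy to move. The policy must then also move, with some probability, when the arms are tied. This multiscale argument goes back to Farrell (1964) in sequential testing. We combine it with Doob's upcrossing argument.

Let $x(t)$, for $t\ge 0$, denote either $p(t+1)$ or the vector $N(t)/t$, the latter being uniform at $t=0$. In both cases $x(t)$ is an $\mathcal H_t$-measurable probability vector. Set

$$\delta_j=200\sqrt{K\ell_j/n_j},\qquad s_j=\Big\lfloor\frac{n_j}{10^8\ell_j}\Big\rfloor,\qquad \tau_{a,j}=\inf\Big\{t\ge s_j:\ x_a(t)\ge\frac3{2K}\Big\}.$$

Call $j$ *regular* if $\delta_j\le1/4$.

**Lemma 4 (One scale).** Let $j$ be regular, and let $E_1,\dots,E_K\in\mathcal H_{s_j}$ satisfy $\frac1K\sum_a\mathbb P_0(E_a)\ge\frac16$. Then, for a universal $C_1$,

$$\frac1K\sum_a\mathbb P_0(E_a,\ \tau_{a,j}<n_j)\ge e^{-C_1\ell_j}.$$

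*Proof.* We drop the index $j$. Let $\mathbb P_a$ be the Bernoulli problem in which arm $a$ has mean $\frac12+\delta$ and the others have mean $\frac12$.

Suppose $\tau_a\ge n$, and note that $\frac3{2K}\le\frac34$. For the first choice of $x$, we get $\sum_{t\le n}(1-p_a(t))\ge(n-s)/4\ge n/8$. For the second, we get $n-N_a(n)\ge(n-1)/4\ge n/8$. The regret under $\mathbb P_a$ equals $\delta$ times the expectation of either quantity. Hence

$$\mathbb P_a(\tau_a\ge n)\le\frac{8\sqrt{Kn\ell}}{\delta n}=0.04 .$$

Let $\mathbb Q_a$ generate rewards as $\mathbb P_0$ up to round $s$, and as $\mathbb P_a$ afterwards. As $\delta\le\frac14$, both $\mathrm{kl}(\frac12,\frac12+\delta)$ and $\mathrm{kl}(\frac12+\delta,\frac12)$ are at most $4\delta^2$. The chain rule gives $\mathrm{KL}(\mathbb Q_a,\mathbb P_a)\le4\delta^2\,\mathbb E_0N_a(s)$. By the inequalities of Pinsker and Jensen, the total variation distance between $\mathbb Q_a$ and $\mathbb P_a$, averaged over $a$, is at most $\sqrt{2\delta^2s/K}\le0.03$. Since $\mathbb Q_a(E_a)=\mathbb P_0(E_a)$,

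$$\alpha:=\frac1K\sum_a\mathbb Q_a(E_a,\ \tau_a<n)\ge\frac16-0.07\ge\frac1{11}.$$

For both choices of $x$, the expected number of pulls of $a$ in the rounds $s<t\le\tau_a\wedge n$ is at most $\frac{3n}{2K}+1\le\frac{5n}{2K}$. So the divergence from $\mathbb Q_a$ to $\mathbb P_0$, restricted to $\mathcal H_{\tau_a\wedge n}$, is at most $10\delta^2n/K=4\cdot10^5\ell$. This $\sigma$-field contains the event $E_a\cap\{\tau_a<n\}$.

Let $\alpha_0$ be the left-hand side of the lemma. Data processing and the joint convexity of $\mathrm{kl}$, used as in Garivier et al. (2019), give

$$4\cdot10^5\ell\ge\mathrm{kl}(\alpha,\alpha_0)\ge\tfrac1{11}\log(1/\alpha_0)-\log2 .$$

The claim follows because $\ell\ge1$. ∎

We use three more facts. First, at least $K/5$ coordinates of any probability vector are at most $\frac5{4K}$. Second, an irregular $j$ has $\ell_j>2^j/640000$, so

$$\sum_{j\text{ irregular}}1/\ell_j\le C. \tag{1}$$

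Third, an integer $t>s_j$ satisfies $1/\ell_j\le10^8\,t/n_j$. So for every $t\ge1$,

$$\sum_{j:\ s_j<t<n_j}1/\ell_j\le2\cdot10^8. \tag{2}$$

**Part (a).** Take $x(t)=p(t+1)$ and $T=n_J$. Let $U_a$ count the upcrossings of $[\frac5{4K},\frac3{2K}]$ completed by $x_a(0),\dots,x_a(T-1)$. Let $H_a(t)\in\{0,1\}$ indicate that an upcrossing is in progress at time $t-1$; it is $\mathcal H_{t-1}$-measurable. A completed upcrossing gains at least $\frac1{4K}$, and the unfinished one loses at most $\frac5{4K}$. Thus

$$\frac{U_a-5}{4K}\le\sum_{t=1}^{T-1}H_a(t)\big(p_a(t+1)-p_a(t)\big).$$

Taking expectations and summing over $a$ gives $\frac1K\sum_a\mathbb E_0U_a\le5+4F_T$.

For each regular $j\le J$, apply Lemma 4 with $E_a=\{x_a(s_j)\le\frac5{4K}\}$. On $E_a\cap\{\tau_{a,j}<n_j\}$, an upcrossing is completed strictly between $s_j$ and $n_j$. Weight this event by $1/\ell_j$. By (2), each upcrossing receives total weight at most $2\cdot10^8$, so

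$$\sum_{j\le J\text{ regular}}\frac{e^{-C_1\ell_j}}{\ell_j}\le2\cdot10^8\,(5+4F_T).$$

By (1), the sum over all $j\le J$ is at most $C_2(1+F_T)$ for a universal $C_2\ge1$. Since $\ell_j\ge1$, part (a) holds with $C=C_1+1+\log C_2$.

**Part (b).** Take $x(t)=N(t)/t$. A convergent sequence has finitely many upcrossings. So there is a $t_0$ such that, with probability at least $\frac{29}{30}$, no arm completes an upcrossing after $t_0$.

For regular $j$ with $s_j\ge t_0$, let $E_a$ be the event that $x_a(s_j)\le\frac5{4K}$ and $x_a$ completes no upcrossing in $(t_0,s_j]$. The average probability of these events is at least $\frac15-\frac1{30}=\frac16$. On $E_a\cap\{\tau_{a,j}<n_j\}$, the *first* upcrossing of $x_a$ completed after $t_0$ ends strictly between $s_j$ and $n_j$. By Lemma 4 and (2), the sum of $e^{-C_1\ell_j}/\ell_j$ over these $j$ is at most $2\cdot10^8$.

Every other $j$ is irregular or has $1/\ell_j\le10^8t_0/n_j$, so these terms are summable too. ∎

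## 4. What Can Be Done Without Any Reset?

For a reset-free algorithm, Theorem 3 says that $(e^{-C\ell_j})_j$ is a sub-probability on time scales. We now prove the converse. The input is a *prior* $\pi=(\pi_j)_{j\ge0}$, with $\pi_j\ge0$ and $\sum_j\pi_j\le1$.

### 4.1 The Reserve Algorithm

A reset-free algorithm cannot give mass back to an arm just to explore it, so it has to keep some mass aside from the start. We write the policy as $p=f+w$. The *reserve* $f$ is frozen, and the *stake* $w$ follows a stochastic gradient. Moving mass from an arm's reserve to its stake leaves $p$ unchanged, so it is never a reset.

**Parameters.** Time is cut into consecutive epochs $j=0,1,\dots$. Epoch $j$ has length $n_j$ and first round $t_j$. Define

$$\bar\pi_j=\frac14\sum_{i\ge j}2^{j-i}\pi_i+\frac1{2(j+1)(j+2)},\qquad\lambda_j=\log\frac e{\bar\pi_j},$$

$$\eta_j=\frac18\sqrt{\frac{\lambda_j}{n_j}},\qquad\sigma_j=1-\frac12\sum_{i\le j}\bar\pi_i .$$

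Then $\sum_j\bar\pi_j\le1$, $\sigma_j\in[\frac12,1]$, and

$$1\le\lambda_j\le\log\big(2e(j+1)(j+2)\big)\le2^{j+2},\qquad\lambda_i\le(j-i+3)\log\frac e{\pi_j}\quad(i\le j). \tag{3}$$

In particular $\eta_j\le1/(4\sqrt K)$.

**Confidence levels.** Let $\hat\mu_{a,s}$ be the mean of the first $s$ rewards of arm $a$. For integers $s,z\ge1$, let

$$\beta(s,z)=z+\log(Ks^2z^6),\qquad I_a(s,z)=\{u\in[0,1]:\ s\,\mathrm{kl}(\hat\mu_{a,s},u)\le\beta(s,z)\},$$

and let $I_a(0,z)=[0,1]$. Let $L_a(t)$ be the largest $z$ such that, at some time $t'\le t$, the interval $I_a(N_a(t'),z)$ was strictly to the left of some $I_b(N_b(t'),z)$. Set $L_a(t)=0$ if there is no such $z$. This level is finite, because all the intervals contain $\frac12$ for large $z$.

> **Algorithm 1: Reserve($\pi$).** Start with $p(1)$ uniform and counters $c_a=0$.
>
> In round $t$ of epoch $j$:
> 1. Set $f_a(t)=\dfrac{\sigma_j}{4K}\min\{16^{-c_a},e^{-L_a(t-1)}\}$ and $w(t)=p(t)-f(t)$.
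> 2. Set $m_a=w_a(t)\sqrt{p_a(t)}$, $Z=\sum_am_a$ and $q=m/Z$.
> 3. Play $A(t)\sim p(t)$, and set $\hat y_a(t)=Y(t)\,\mathbb 1\{A(t)=a\}/p_a(t)$.
> 4. Update $p_a(t+1)=p_a(t)+\eta_j\,m_a\big(\hat y_a(t)-\langle q,\hat y(t)\rangle\big)$.
>
> At the end of epoch $j$, add $1$ to $c_a$ (we say that $a$ is *cut*) if
> $$S_a:=\sum_{t\in\text{epoch }j}\sqrt{f_a(t)}\,\big(Y(t)-\hat y_a(t)\big)>2\sqrt{\lambda_jn_j}.$$

Only step 4 changes the policy, so this is a policy gradient method with a history-dependent preconditioner. With $f=0$, step 4 is the linearized Tsallis update of Zimmert and Marinov (2024) without their bias term. The intervals are those of kl-UCB (Cappé et al., 2013), and the factor $e^{-L_a}$ is in the spirit of Honda and Takemura (2011). The cuts compare each arm with the algorithm's own reward, which avoids a factor $\log K$ in the worst case.

### 4.2 Regret Guarantees

Let $\widehat R_T=\sum_{t\le T}\Delta_{A(t)}$, so that $R_T=\mathbb E\widehat R_T$.

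**Theorem 5.** For every prior $\pi$, Reserve($\pi$) is reset-free and has the following properties.

(a) For all $j$, $\ R^*_{n_j}\le C\sqrt{Kn_j\log(e/\pi_j)}$.

(b) For every $\nu$, $\ \sup_\pi\mathbb E\big(\widehat R_T-c(\nu)\log T\big)^+=o(\log T)$. In particular $\limsup R_T/\log T\le c(\nu)$.

(c) For every $\nu$, $\ \mathbb E\Delta(p(t))\le R_t/t$, and both $p(t)$ and $N(t)/t$ converge almost surely.

If the horizon is known, a point mass $\pi$ gives regret $O(\sqrt{KT})$. If it is not, $\pi_j=\frac1{(j+1)(j+2)}$ gives $O(\sqrt{KT\log\log T})$, which is optimal by Theorem 3. Knowing the horizon therefore changes the minimax *rate* of reset-free learning. By (b), being reset-free costs nothing in the Lai–Robbins sense.

### 4.3 Proof of Theorem 5

We need two lemmas, proved in Appendices A.2 and A.3. Part (b) is proved in Appendix A.4. Note that $f_a(t)$ is non-increasing in $t$ and lies in $(0,\frac1{4K}]$. We write step 4 as

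$$p_a(t+1)=f_a(t)+w_a(t)(1+\xi_a),\qquad\xi_a=\eta_j\sqrt{p_a(t)}\,\big(\hat y_a(t)-\langle q,\hat y(t)\rangle\big).$$

**Lemma 6 (One step).** In every round of epoch $j$, we have $w_a>0$, $\frac1{2\sqrt K}\le Z\le1$, and

$$\xi_a\ge-\tfrac12,\qquad\mathbb E_t\xi_a=\eta_j\sqrt{p_a}\,(\Delta(q)-\Delta_a),\qquad\mathbb E_t\xi_a^2\le3\eta_j^2 .$$

Moreover $w_a(t_j)\ge\frac12\bar\pi_jf_a(t_j)$, and no round is a reset.

**Lemma 7 (Optimal arms keep their reserve).** Let $*$ be an optimal arm and $f_*(\infty)=\lim_tf_*(t)$. Then $\mathbb E[1/f_*(\infty)]\le CK$, and for $y\ge e$,

$$\mathbb P\big(1/f_*(\infty)\ge8Ky\big)\le\frac C{y\log^6y}.$$

Fix an optimal arm $*$. Let $\rho_j$ be the expected regret in epoch $j$, and let $\kappa_j=\sqrt{Kn_j\lambda_j}$.

**Regret of the stake.** For reals $p>f>0$, let

$$\phi(p,f)=\int_p^\infty\frac{dv}{(v-f)\sqrt v},\qquad\text{and set}\qquad D_t=2\sum_a\sqrt{p_a(t)}+\phi\big(p_*(t),f_*(t)\big).$$

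Write $w=p-f$. The function $\phi$ is increasing in $f$, and $\partial_p\phi=-1/(w\sqrt p)$. For $v\ge p-w/2$,

$$\partial_p^2\phi(v,f)\le\frac3{2(v-f)^2\sqrt v}\le\frac6{w^2\sqrt f}.$$

Apply concavity to the square roots and Taylor's formula to $\phi$. Lowering the reserve afterwards can only decrease $\phi$. Lemma 6 then gives

$$\mathbb E_tD_{t+1}-D_t\le\eta_j\sum_aw_a\big(\Delta(q)-\Delta_a\big)-\eta_j\Delta(q)+\frac{9\eta_j^2}{\sqrt{f_*}}\le-\eta_j\Delta(w)+\frac{9\eta_j^2}{\sqrt{f_*}}, \tag{4}$$

where the last step uses $\sum_aw_a\le1$ and $\Delta(q)\ge0$.

Splitting the integral at $v=2f$ shows that $\phi(p,f)\le(2+\log^+(f/w))/\sqrt f$. At time $t_j$, this is at most $3\lambda_j/\sqrt{f_*(t_j)}$ by Lemma 6. Lemma 7 gives $\mathbb E[f_*(t)^{-1/2}]\le C\sqrt K$, so $\mathbb ED_{t_j}\le C\lambda_j\sqrt K$. Summing (4) over the epoch and using $D_t\ge0$,

$$\mathbb E\sum_{t\in\text{epoch }j}\Delta(w(t))\le\frac{C\lambda_j\sqrt K}{\eta_j}+C\eta_jn_j\sqrt K\le C\kappa_j. \tag{5}$$

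**Regret of the reserve.** Let $c_a^j$ be the value of $c_a$ during epoch $j$, and define

$$u_a^j=4^{-c_a^j}\sqrt{\frac{f_a(t_j)}{4K}},\qquad b_j=n_j\,\mathbb E\Delta(u^j).$$

Throughout epoch $j$ we have $f_a(t)\le u_a^j$. With (5), this gives $\rho_j\le b_j+C\kappa_j$.

The term $\zeta_t=\sqrt{f_a(t)}\,(Y(t)-\hat y_a(t))$ of $S_a$ satisfies

$$\mathbb E_t\zeta_t=\sqrt{f_a(t)}\,\big(\Delta_a-\Delta(p(t))\big),\qquad\mathbb E_t\zeta_t^2\le f_a(t)\,\frac{1-p_a(t)}{p_a(t)}\le1. \tag{6}$$

So the martingale part $\Xi_a=\sum_{t\in\text{epoch }j}(\zeta_t-\mathbb E_t\zeta_t)$ has $\mathbb E|\Xi_a|\le\sqrt{n_j}$.

If $a$ is cut after epoch $j$, then $u_a^{j+1}\le u_a^j/4$. If it is not, then $S_a\le2\sqrt{\lambda_jn_j}$, and (6) gives

$$n_j\sqrt{f_a(t_{j+1})}\,\Delta_a\le2\sqrt{\lambda_jn_j}+|\Xi_a|+\frac1{2\sqrt K}\sum_{t\in\text{epoch }j}\Delta(p(t)).$$

Hence, in both cases,

$$n_ju_a^{j+1}\Delta_a\le\frac{n_ju_a^j\Delta_a}4+\frac{2\sqrt{\lambda_jn_j}+|\Xi_a|}{2\sqrt K}+\frac1{4K}\sum_{t\in\text{epoch }j}\Delta(p(t)).$$

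Sum over $a$, take expectations and use $n_{j+1}=2n_j$. We obtain

$$b_{j+1}\le\tfrac12b_j+\tfrac12\rho_j+3\kappa_j\le b_j+C\kappa_j .$$

Since $b_0\le K\le\kappa_0$, it follows that $\rho_j\le C\sum_{i\le j}\kappa_i$. Epochs $0$ to $j$ cover at least $n_j$ rounds. By (3),

$$R_{n_j}\le C\sum_{i\le j}(j-i+1)\kappa_i\le C\sqrt{Kn_j\log(e/\pi_j)}\ \sum_{d\ge0}(d+1)\sqrt{d+3}\ 2^{-d/2}.$$

The series converges, which proves (a).

**Part (c).** As no round is a reset, $\Delta(p(t))$ is a non-negative supermartingale. Its mean is non-increasing, hence at most $R_t/t$, which tends to $0$ by (b). So $p_a(t)\to0$ almost surely for every suboptimal arm. For an optimal arm, $p_a(t)$ is a bounded submartingale by Lemma 6, so it converges. By the strong law for martingales, $N(t)/t$ has the same limit as $p(t)$. ∎

## 5. What a Lazy Doubling Trick Can Do

### 5.1 Attaining Every Regret Curve

Each restart lets us use a new prior, that is, one more unit of mass in the Kraft inequality. To keep the Lai–Robbins constant, we postpone a restart for as long as the policy is concentrated on one arm.

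Fix any target sequence $\ell_j\ge1$. Let $k(j)=\lfloor\sum_{i\le j}e^{-\ell_i}\rfloor$, and group the scales into *blocks* $B_k=\{j:k(j)=k\}$. To block $k$ we attach the prior

$$\pi^{(k)}_j=\tfrac14e^{-\ell_j}\,\mathbb 1\{j\in B_k\}+\tfrac12\,\mathbb 1\{j=\max B_k\},$$

where the second term is absent if $B_k$ is infinite. Its mass is at most $1$, because $\sum_{j\in B_k}e^{-\ell_j}\le2$. *Phase* $j$ consists of the rounds in $(n_{j-1},n_j]$, with $n_{-1}=0$. Let $\varepsilon_j=2^{-3j/4}/K$.

> **Algorithm 2: Lazy Doubling Trick.** Start a copy of Reserve($\pi^{(0)}$).
>
> Before each phase $j\ge1$, replace the running copy by a fresh copy of Reserve($\pi^{(k(j))}$) if both conditions hold:
> 1. the running copy was started for a block earlier than $k(j)$;
> 2. $\max_ap_a(n_{j-1})<1-\varepsilon_j$.

**Theorem 8.** Algorithm 2 has the following properties, for all $J\ge0$.

(a) On every history, at most $\sum_{j\le J}e^{-\ell_j}$ of the rounds $t<n_J$ are resets.

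(b) $R^*_{n_J}\le C\sqrt{Kn_J\ell_J}$.

(c) If $\nu$ has a unique optimal arm, then $\limsup R_T/\log T\le c(\nu)$.

Parts (a) and (b) match Theorem 3, with no regularity assumption on the curve. With $\ell_j\equiv1$ we get a Doubling Trick that is anytime, minimax optimal, and asymptotically optimal on Bernoulli problems with a unique best arm. Its number of resets is of the smallest possible order.

**Corollary 9.** Let $T\ge K$ and $M\ge0$ be integers. Among algorithms with at most $M$ resets before round $T$, the best value of $\max_{t\le T}R_t^*/\sqrt{Kt}$ is, up to universal constant factors,

$$\sqrt{\log\Big(e+\frac{\log(T/K)}{1+M}\Big)}.$$

*Proof.* Let $g$ be the square of this maximum for a given algorithm, and let $J=\lfloor\log_2(T/K)\rfloor$. Lemma 2 and Theorem 3 give $(J+1)e^{-C(1+g)}\le1+M$. The minimax lower bound gives $g\ge1/400$. Together these prove the lower bound.

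For the upper bound, apply Theorem 8 with $\ell_j\equiv1+\log^+\frac{J+2}{1+M}$. There are fewer than $1+M$ resets before round $n_{J+1}\ge T$. The regret bound extends to all $t$, because $R_t^*$ is non-decreasing and $R_t^*\le t\le\sqrt{Kt}$ for $t\le K$. ∎

### 5.2 Proof of Theorem 8

Give the copy that may start in phase $i$ its own independent rewards and randomness, and imagine that it runs forever. Its run is then independent of the event that it is started.

**Part (a).** The decision to restart after round $t=n_{j-1}$ depends only on $\mathcal H_{t-1}$. By Lemma 6, a round that is not followed by a restart is not a reset. Each restart increases the block index, so there are at most $k(J)$ restarts up to phase $J$.

**Part (b).** Call phase $j$ *ordinary* if the running copy was started for block $k(j)$, and *overtime* otherwise.

The ordinary phases of a block are the first phases of a single copy. For a block $k<k(J)$ with last element $b$, they last at most $n_b$ rounds, and $\pi_b^{(k)}\ge\frac12$. By Theorem 5(a) they cost at most $C\sqrt{Kn_b}$. These costs sum to at most $C\sqrt{Kn_J}$. For the block $k(J)$ we have $\pi_J^{(k(J))}\ge e^{-\ell_J}/4$, so the cost up to round $n_J$ is at most $C\sqrt{Kn_J\ell_J}$.

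Now consider phase $j\ge1$, and put $p=p(n_{j-1})$. Since the running copy is reset-free, the expected overtime regret of this phase is at most $n_j\,\mathbb E[\Delta(p)\mathbb 1\{\text{overtime}\}]$. Fix an optimal arm $*$. In overtime, some arm has probability at least $1-\varepsilon_j$ under $p$. If that arm is $*$, then $\Delta(p)\le\varepsilon_j$. Otherwise the running copy has $f_*(\infty)\le p_*\le\varepsilon_j$.

There are at most $j$ candidates for the running copy. By Lemma 7 and Markov's inequality, the second case has probability at most $CjK\varepsilon_j$. So the overtime regret of phase $j$ is at most

$$Cj\,n_j\,2^{-3j/4}\le C\sqrt{Kn_j}.$$

Summing over $j\le J$ proves (b).

**Part (c).** Let $\Delta_{\min}$ be the smallest positive gap. A restart before phase $j$ requires $1-p_*>\varepsilon_j$, hence $\Delta(p)>\Delta_{\min}\varepsilon_j$, where $p=p(n_{j-1})$. At that time the running copy has played between $n_j/4$ and $n_j$ rounds. By Theorem 5(b) and (c), each candidate copy then has $\mathbb E\Delta(p)=O(j/n_j)$, uniformly in its prior.

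By Markov's inequality and a union bound over the candidates, a restart before phase $j$ has probability $O(j^22^{-j/4})$. So the expected number $\bar N$ of copies ever started is finite. Moreover, for any $\gamma>0$, there is a $j_0$ such that the expected number of copies that play after round $n_{j_0}$ is at most $1+\gamma$.

The first $n_{j_0}$ rounds cost at most $n_{j_0}$. Each copy that plays later costs at most $c(\nu)\log T+(\widehat R_T-c(\nu)\log T)^+$, where $\widehat R_T$ refers to its own first $T$ rounds. Therefore

$$R_T\le n_{j_0}+(1+\gamma)\,c(\nu)\log T+\bar N\,\sup_\pi\mathbb E\big(\widehat R_T-c(\nu)\log T\big)^+ .$$

The last term is $o(\log T)$ by Theorem 5(b), and $\gamma$ is arbitrary. ∎

## 6. Conclusion

The restarts of the Doubling Trick reflect a real cost of not knowing the horizon. An anytime minimax algorithm may keep all its data and spread its resets over time, but its total forgetting is at least of the order of geometric doubling's restart count. The table summarizes the trade-off. Each row is tight up to constant factors, and is compatible with the Lai–Robbins constant when the best arm is unique.

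| Horizon | Resets in $T$ rounds | Optimal worst-case regret |
|---|---|---|
| known | none | $\sqrt{KT}$ |
| unknown | none | $\sqrt{KT\log\log T}$ |
| unknown | $\Theta(\log\log T)$, as in exponential doubling | $\sqrt{KT\log\log T}$ |
| unknown | $M$ (see Corollary 9) | $\sqrt{KT\log\big(e+\frac{\log(T/K)}{1+M}\big)}$ |
| unknown | $\Theta(\log T)$, as in geometric doubling | $\sqrt{KT}$ |

Our constants are large, and we have not tried to optimize them. Finding the sharp constant in the Kraft inequality remains open, as does removing the uniqueness assumption from Theorem 8(c).

## Appendix A. Omitted Proofs

### A.1 Proof of Lemma 2

Fix a history $\mathcal H_{t-1}$. For Bernoulli means $\mu$, the vector $v(\mu)=\mathbb E_tp(t+1)-p(t)$ is affine in $\mu$, and its coordinates sum to $0$. At the tied problem it equals $d=d(t)$.

If $d\ne0$, take $\mu_a=\frac12-\varepsilon d_a$. Then $\langle\mu,v(\mu)\rangle=-\varepsilon\|d\|_2^2+O(\varepsilon^2)$, which is negative for small $\varepsilon>0$. So round $t$ is a reset. Finally $\sum_ad_a^+\le1$, because $d$ is a difference of two probability vectors. ∎

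### A.2 Proof of Lemma 6, "One Step"

We argue by induction on $t$. Initially $w_a\ge\frac3{4K}$. Suppose that $p$ is a probability vector and that $w>0$.

We have $\sum_aw_a\ge\frac34$, so by convexity

$$1\ge Z\ge\sum_aw_a^{3/2}\ge\frac{(3/4)^{3/2}}{\sqrt K}\ge\frac1{2\sqrt K}.$$

With $A=A(t)$, we get $\langle q,\hat y\rangle\le w_A/(Z\sqrt{p_A})\le1/Z$. Therefore $\xi_a\ge-2\eta_j\sqrt K\ge-\frac12$, and

$$p_a(t+1)>f_a(t)\ge f_a(t+1).$$

The increments in step 4 sum to $0$, which completes the induction.

For $j\ge1$, the last display gives $p_a(t_j)>f_a(t_j-1)\ge\frac{\sigma_{j-1}}{\sigma_j}f_a(t_j)$. Hence $w_a(t_j)\ge\frac12\bar\pi_jf_a(t_j)$. For $j=0$ this follows from $w_a\ge\frac3{4K}$.

The formula for $\mathbb E_t\xi_a$ follows from $\mathbb E_t\hat y=\mu$. For the second moment, let $\bar w=\max_bw_b\ge\frac3{4K}$, so that $p_a\le2\bar w$. We have $\mathbb E_t\hat y_a^2\le1/p_a$ and

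$$\mathbb E_t\langle q,\hat y\rangle^2\le\frac{\sum_bw_b^2}{Z^2}\le\frac{\sqrt{\bar w}}Z\le\frac1{\bar w}.$$

Both $\hat y_a$ and $\langle q,\hat y\rangle$ are non-negative, so $\mathbb E_t\xi_a^2\le\eta_j^2(1+p_a/\bar w)\le3\eta_j^2$.

Finally, for every problem and every history,

$$\mathbb E_t\langle\mu,p(t+1)-p(t)\rangle=\eta_jZ\Big(\sum_aq_a\mu_a^2-\langle q,\mu\rangle^2\Big)\ge0 .$$

So no round is a reset. ∎

### A.3 Proof of Lemma 7, "Optimal Arms Keep Their Reserve"

Let $c_*$ and $L_*$ denote the final values of the counter and of the level. Then $1/f_*(\infty)\le8K\max\{16^{c_*},e^{L_*}\}$.

**Cuts.** In epoch $j$, put $\theta=\sqrt{\lambda_j/n_j}\le2/\sqrt K$. The terms $\zeta_t$ of $S_*$ satisfy $\theta\zeta_t\le1$. By (6), $\mathbb E_t\zeta_t\le0$ and $\mathbb E_t\zeta_t^2\le1$. Since $e^u\le1+u+u^2$ for $u\le1$, we get $\mathbb E_te^{\theta\zeta_t}\le e^{\theta^2}$.

Given the previous epochs, arm $*$ is therefore cut with probability at most $\exp(\theta^2n_j-2\theta\sqrt{\lambda_jn_j})=e^{-\lambda_j}$. As $\sum_je^{-\lambda_j}\le1$,

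$$\mathbb E\big[(16^{c_*})^2\big]\le\prod_j\big(1+255\,e^{-\lambda_j}\big)\le C .$$

**Levels.** For rewards in $[0,1]$, Hoeffding (1963) gives $\mathbb P(s\,\mathrm{kl}(\hat\mu_{a,s},\mu_a)>u)\le2e^{-u}$. Let $\Lambda$ be the least $z\ge1$ such that $\mu_a\in I_a(s,z)$ for all $a$ and $s$. A union bound yields

$$\mathbb P(\Lambda>z)\le\sum_{a}\sum_{s\ge1}2e^{-\beta(s,z)}\le4e^{-z}z^{-6}. \tag{7}$$

At any level $z\ge\Lambda$, all intervals contain their means, so the interval of $*$ cannot be strictly to the left of another one. Hence $L_*<\Lambda$, and $\mathbb P(L_*\ge z)\le4e^{-z}z^{-6}$. It follows that $\mathbb Ee^{L_*}\le C$, and that $\mathbb P(e^{L_*}\ge y)\le4/(y\log^6y)$ for $y\ge e$.

Together with $\mathbb E\,16^{c_*}\le C$ and $\mathbb P(16^{c_*}\ge y)\le C/y^2$, this proves both claims. ∎

### A.4 Proof of Theorem 5(b), the Lai–Robbins Constant

Let $G$ and $B$ be the sets of optimal and suboptimal arms. We may assume that $B$ is non-empty. Write $w_G=\sum_{a\in G}w_a$, and likewise for other vectors and for $B$. Fix $*\in G$ and $0<\varepsilon<\Delta_{\min}/2$. In this proof, $O(\cdot)$, $o(\cdot)$ and "for large $j$" may depend on $\nu$ and $\varepsilon$, but never on $\pi$.

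Let $J$ satisfy $n_{J-1}<T\le n_J$. Unless stated otherwise, sums over rounds run over epochs $0$ to $J$, which cover the first $T$ rounds. For $j\ge1$, put

$$\theta_j=j^4/n_j,\qquad z_j=\lceil\log(j^2n_j)\rceil .$$

Then $z_J\sim\log T$. By Lemma 7,

$$n_j\,\mathbb P\Big(\min_{a\in G}f_a(\infty)<\theta_j\Big)=O(j^{-2}). \tag{8}$$

**Step 1: undecided arms.** Call $a\in B$ *undecided* in round $t$ if $\max I_a(N_a(t-1),z_J)\ge\mu^*-\varepsilon$, and *decided* otherwise. Let $N_a'$ count the pulls of $a$ while it is undecided. By monotonicity of $\mathrm{kl}$,

$$N_a'\le1+\#\{s\ge1:\hat\mu_{a,s}>\mu_a+\varepsilon\}+\#\{s\ge1:\ s\,\mathrm{kl}(\mu_a+\varepsilon,\mu^*-\varepsilon)\le\beta(s,z_J)\}. \tag{9}$$

The first count has expectation $O(1)$ by Hoeffding's inequality. The second is deterministic and equals $(1+o(1))\log T/\mathrm{kl}(\mu_a+\varepsilon,\mu^*-\varepsilon)$.

**Step 2: the reserve of decided arms.** The process $\exp\big(\frac12\sum_{t'\le t}p_*(t')-N_*(t)\big)$ is a supermartingale. If $f_*(\infty)\ge\theta_j$, then $\sum_{t<t_j}p_*(t)\ge n_{j-1}\theta_j=j^4/2$. Therefore

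$$\mathbb P\big(N_*(t_j-1)<j^2\big)\le\mathbb P(f_*(\infty)<\theta_j)+e^{j^2-j^4/4}.$$

By (7) and (8), the event $\Omega_j=\{N_*(t_j-1)\ge j^2,\ \Lambda\le z_j\}$ satisfies $n_j\mathbb P(\Omega_j^c)=O(j^{-2})$.

On $\Omega_j$, throughout epoch $j$, the interval $I_*(N_*(t-1),z_j)$ contains $\mu^*$. By Pinsker's inequality, its length is at most $\sup_{s\ge j^2}\sqrt{2\beta(s,z_j)/s}$, which is below $\varepsilon$ for large $j$.

If $a$ is decided in such a round, and $j\le J$, then its interval at level $z_j\le z_J$ is strictly to the left of that of $*$. So $L_a(t-1)\ge z_j$, and $f_a(t)\le e^{-z_j}\le1/(j^2n_j)$. Summing over epochs,

$$\mathbb E\sum_tf_a(t)\,\mathbb 1\{a\text{ decided}\}=O(1). \tag{10}$$

As $f_a\le p_a$, the undecided rounds contribute at most $\mathbb EN'_a$ to $\mathbb E\sum_t f_a(t)$. So (9) and (10) give $\mathbb E\sum_t\Delta(f(t))=O(J)$.

**Step 3: the stake in one epoch.** Call a round of epoch $j$ *good* if $f_a(t)\ge\theta_j$ for all $a\in G$. This property is known before the round, and the good rounds form an initial segment of the epoch. Define

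$$V=2\sum_{a\in B}\sqrt{p_a},\qquad\Psi=\log\Big(1+\frac{p_B}{w_G}\Big)=\log\frac{1-f_G}{w_G}.$$

By concavity and Lemma 6,

$$\mathbb E_tV_{t+1}-V_t\le\eta_j\big(\Delta(q)-\Delta(w)\big). \tag{11}$$

The gradient step multiplies $w_G$ by $1+\xi$, where

$$\xi=\frac{\eta_j}{w_G}\Big(q_B\sum_{a\in G}m_a\hat y_a-q_G\sum_{a\in B}m_a\hat y_a\Big)\ge-\frac12 .$$

Lowering the reserve afterwards leaves $p_B$ fixed and can only increase $w_G$. Hence $\Psi_{t+1}-\Psi_t\le-\log(1+\xi)\le-\xi+\xi^2$.

In a good round,

$$\mathbb E_t\xi=\eta_j\frac{m_G}{w_G}\Delta(q)\ge\eta_j\sqrt{\theta_j}\,\Delta(q).$$

At most one $\hat y_a$ is non-zero, and $\mathbb E_t(m_a\hat y_a)^2\le w_a^2$. Also $q_G\le w_G/Z$ and $q_B\le w_B/Z$. Therefore

$$\mathbb E_t\xi^2\le2\eta_j^2w_B^2/Z^2\le8K\eta_j^2w_B^2 .$$

On the other hand, $\Delta(q)\ge\Delta_{\min}\sum_{a\in B}w_a^{3/2}\ge\Delta_{\min}w_B^2/\sqrt K$. By (3), $\eta_j/\sqrt{\theta_j}=\sqrt{\lambda_j}/(8j^2)$ tends to $0$. So for large $j$, in good rounds,

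$$\mathbb E_t\Psi_{t+1}-\Psi_t\le-\tfrac12\eta_j\sqrt{\theta_j}\,\Delta(q). \tag{12}$$

By (11) and (12), the non-negative potential

$$\Phi=\frac V{\eta_j}+\frac{2\Psi}{\eta_j\sqrt{\theta_j}}$$

has drift at most $-\Delta(w)$ in good rounds. The expected stake regret of the good rounds is thus at most $\mathbb E[\Phi_{t_j}\mathbb 1\{t_j\text{ good}\}]$.

We now bound this quantity. Always $V\le2\sqrt{Kp_B}$. If $w_G\ge\frac14$, then $\Psi\le4p_B$. Otherwise $p_B\ge\frac12$, and when $t_j$ is good Lemma 6 gives $\Psi_{t_j}\le\log\frac2{\bar\pi_j\theta_j}=O(j)$. In both cases $\Psi_{t_j}\le O(j)\,p_B(t_j)$.

The mean regret per round is non-increasing, since no round is a reset. So $\mathbb Ep_B(t_j)\le\rho_{j-1}/(n_{j-1}\Delta_{\min})$. Using Jensen's inequality for $V$, and (8) for the rounds that are not good, we obtain for large $j$

$$\mathbb E\sum_{t\in\text{epoch }j}\Delta(w(t))=O\Big(\sqrt{\rho_{j-1}/\lambda_j}+\rho_{j-1}/j+j^{-2}\Big). \tag{13}$$

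**Step 4: conclusion.** We finish with a self-bounding argument, as in Zimmert and Seldin (2021). Since $\sum_je^{-\lambda_j}\le1$, at most $e^u$ indices have $\lambda_j\le u$. So $\sum_{j\le J}1/\lambda_j=o(J)$, uniformly in $\pi$.

Let $\bar R=\sum_{j\le J}\rho_j$. Sum (13) over $j$ and apply the inequality of arithmetic and geometric means. For each fixed $\gamma>0$,

$$\mathbb E\sum_t\Delta(w(t))\le\gamma\bar R+o(J).$$

Taking $\gamma=\frac12$ and adding the reserve bound of Step 2 gives $\bar R=O(J)$. As $\gamma$ is arbitrary, $\mathbb E\sum_t\Delta(w(t))=o(J)$.

Together with (10), this shows that the pulls of decided arms have expected regret $o(\log T)$. The other pulls of suboptimal arms are bounded by (9). Therefore

$$\limsup_{T\to\infty}\ \sup_\pi\frac{\mathbb E\big(\widehat R_T-c(\nu)\log T\big)^+}{\log T}\le\sum_{a\in B}\frac{\Delta_a}{\mathrm{kl}(\mu_a+\varepsilon,\mu^*-\varepsilon)}-c(\nu).$$

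The right-hand side tends to $0$ as $\varepsilon\to0$. ∎
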